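\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf 1}
\newcommand{\nl}[2]{\|#1\|_{[#2]}}

\title{Minimax Specification Testing in Networks\\ and the Limits of Conditional Subgraph Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How small a departure from a model of network formation can be detected in a single network, and which subgraphs detect it? This paper studies null models, such as the dyadic logit, in which links are independent given covariates. The alternatives are all conditionally independent dyad models that are $\beta$-H\"older in the agents' $d$-dimensional covariates, with arbitrary dependence on unobserved heterogeneity. Distance is measured in $L^2$ over covariates and in cut norm over unobservables. For covariates with a density bounded above and below, I obtain the minimax separation rate, up to constants, for every $\beta>0$ and every known sparsity level at which the degree scale $\lambda$ diverges. In dense networks the rate has four regimes, which meet at $\beta/d=1/8$, $5/8$, and $1$. With $N$ agents, a test based on four-cycles of residuals, in which two opposite agents are matched on covariates, attains the rate $\max\{\lambda^{-4\beta/(8\beta+d)},N^{-2\beta/d}\}$. For $\beta\ge d/8$, no bounded-degree subgraph statistic, however it is weighted by covariates, retains a nonvanishing worst-case signal-to-noise ratio below this rate. In dense networks the four-cycle rate is minimax exactly when $\beta\le5d/8$. For smoother alternatives, a search over latent labels improves on it by a power of $N$.
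\end{abstract}

\section{Introduction}\label{sec:intro}

Empirical work on networks often specifies the probability of a link as a parametric function of the two agents' covariates and treats links as independent given those covariates \citep{graham2020}. Such a model can fail because its functional form is wrong, because it omits unobserved characteristics, or because the two problems interact. For example, an unobserved trait may attract agents with some combinations of covariates and repel agents with others. Conditionally independent dyad (CID) models cover all of these failures.

\citet{ding2026} proposes to test such a specification through the probabilities of subgraphs conditional on covariates. She derives a normal null limit for a kernel statistic in dense networks when its agent-level projection is nondegenerate. That projection vanishes when links are independent given covariates, which is the null considered here. Her proposal raises four questions about power. Which subgraph should be used? How much is gained by conditioning on covariates? What is the smallest misspecification that any test can detect? Can subgraph counts detect it?

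This paper answers these questions in terms of rates. There are $N$ agents, with covariates whose density on $[0,1]^d$ is bounded above and below. Link probabilities have a known order $\rho$, with $\lambda=N\rho\to\infty$. The alternatives are $\beta$-H\"older in the covariates and merely measurable in the unobservables. Their distance from the null is an $L^2$ norm in the former and a cut norm in the latter. Define
\begin{equation}\label{eq:rates}
\bar\epsilon_N=\max\bigl\{\lambda^{-\frac{4\beta}{8\beta+d}},N^{-\frac{2\beta}{d}}\bigr\},\qquad
\tilde\epsilon_N=\max\bigl\{\lambda^{-\frac12},(\lambda\sqrt N)^{-\frac{\beta}{2\beta+d}}\bigr\},\qquad
\epsilon_N=\min\{\bar\epsilon_N,\tilde\epsilon_N\}.
\end{equation}
The main result, Theorem~\ref{thm:minimax}, is that $\epsilon_N$ is the minimax separation rate. It requires only that the null model have a nondegenerate element and be estimable at rate $\lambda^{-1/2}$. For dense networks, where $\lambda\asymp N$, the result reads as follows.
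\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Smoothness & Minimax rate & Attained by\\
\hline
$\beta\le d/8$ & $N^{-2\beta/d}$ & matched four-cycles\\
$d/8\le\beta\le5d/8$ & $N^{-4\beta/(8\beta+d)}$ & matched four-cycles\\
$5d/8<\beta\le d$ & $N^{-3\beta/(4\beta+2d)}$ & four-cycles and a search over labels\\
$d\le\beta$ & $N^{-1/2}$ & four-cycles and a search over labels\\
\hline
\end{tabular}
\end{center}

The four-cycle test attains $\bar\epsilon_N$ in every regime (Theorem~\ref{thm:cycle}). It divides the covariate space into $m$ cells and sums products of residuals around four-cycles in which \emph{two opposite agents share a cell}. The other two agents are unrestricted. A misspecification of size $\epsilon$ produces a signal of order at least $\epsilon^4$ once $\epsilon\gg m^{-\beta/d}$, and the noise is of order $\sqrt m/\lambda^2$. Balancing the two gives the exponent $4\beta/(8\beta+d)$. For a wide range of $m$, the studentized statistic has a standard normal null limit (Theorem~\ref{thm:clt}).

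Theorem~\ref{thm:subgraph} shows that larger subgraphs do not help when $\beta\ge d/8$. At any distance $o(\bar\epsilon_N)$, there is a mixture of alternatives under which every bounded-degree polynomial in the links, with arbitrary covariate-dependent coefficients, has a mean shift that is negligible relative to its null standard deviation. For statistics that ignore the covariates, this already happens at distance $o(\lambda^{-2\beta/(4\beta+d)})$, provided that $\beta\ge d/4$ and the null contains a nondegenerate constant link probability. In this sense, conditioning on covariates gains a power of $\lambda$ and the four-cycle captures the whole gain. Subgraph counts nevertheless fall short of the minimax rate for smooth alternatives.

There are two main technical difficulties. In the upper bound, the variance of the four-cycle statistic can be dominated by rare latent types that never appear in the sample. I handle this by examining the coarsest resolution at which the signal crosses its threshold. In the lower bound, the second moment of the likelihood ratio is the expected exponential of a quartic form in random signs. Its typical fluctuations and its large deviations give different constraints, and these produce the two middle rows of the table.

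\paragraph{Related literature.}
I know of no earlier minimax rate for testing a network formation model against alternatives in which covariates and unobservables interact nonparametrically. The paper draws on three lines of work.

The first is optimal specification testing with independent observations \citep{horowitz2001,guerre2002,ingster2003}. There the familiar $L^2$ rate with $n$ observations is $n^{-2\beta/(4\beta+d)}$. I use Ingster's method of perturbing the null by bumps with random signs. I also use the fact that cell averages retain a fixed share of the norm of a smooth function \citep[Lemma~3]{arias2018}.

The second is goodness of fit for networks. Besides \citet{ding2026}, the closest econometric work is \citet{hounyo2026}, who test the conditional mean of a dyadic regression and allow for degeneracy. The hardest alternatives below have a correctly specified conditional mean. \citet{latouche2018} assess a logit model by adding a latent graphon to its index. Without covariates, the role of the four-cycle goes back to \citet{chung1989}, and \citet{grubel2026} uses it for an omnibus test of the Erd\H os--R\'enyi model. Cycles of residuals are studied by \citet{banerjee2018}, \citet{jin2021}, and \citet{jin2025}. In particular, \citet{jin2021} show that the unconditional signed four-cycle is optimal for global testing in block models. The statistic used here is a localized version of theirs.

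The third concerns detection thresholds for latent structure. The term $\lambda^{-1/2}$ in \eqref{eq:rates} is the familiar threshold for two communities \citep{mossel2015}. With many communities, exhaustive search is known to succeed below the threshold for cycle counts \citep{banks2016}. Theorem~\ref{thm:subgraph} uses the low-degree method \citep{hopkins2018,kunisky2019}, which \citet{yu2024} apply to find optimal subgraph counts in planted subgraph problems. The search statistic borrows the idea of a split likelihood ratio from \citet{wasserman2020}.

\paragraph{Outline.}
Section~\ref{sec:model} sets up the testing problem. Section~\ref{sec:moments} studies the population four-cycle moment, and Section~\ref{sec:test} constructs the tests. Section~\ref{sec:asymptotics} contains the null distribution, the minimax rate, and the bound for subgraph statistics. Section~\ref{sec:conclusion} discusses what remains open.

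\section{Model}\label{sec:model}

Agents $i=1,\dots,N$ have i.i.d.\ characteristics $\Xi_i=(X_i,U_i)$ with law $\nu$. Given these characteristics, the undirected links are independent, with
\[
D_{ij}\sim\operatorname{Bernoulli}\{\rho\,w(\Xi_i,\Xi_j)\},\qquad i<j.
\]
The covariates $X_i$ and the links are observed, and the $U_i$ are not. For $\xi=(x,u)$ and $\xi'=(y,v)$, I write $w(\xi,\xi')$ and $w(x,y,u,v)$ interchangeably. Fix $\beta>0$, $d\ge1$, and $L>1$.

\begin{assumption}[Design and sparsity]\label{ass:design}
$X_i$ has an unknown density $f$ on $[0,1]^d$ with $1/L\le f\le L$. The variable $U_i$ is uniform on $[0,1]$ and independent of $X_i$. The sequence $\rho=\rho_N\in(0,1]$ is known, and $\lambda:=N\rho\to\infty$.
\end{assumption}

Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. The class $\Sigma(\beta,L)$ consists of functions on $[0,1]^{2d}$ whose derivatives of orders $0,\dots,\lfloor\beta\rfloor$ are bounded by $L$, and whose derivatives of order $\lfloor\beta\rfloor$ are H\"older with exponent $\beta-\lfloor\beta\rfloor$ and constant $L$.

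\begin{definition}[Maintained model]
$\mathcal W$ is the set of measurable $w$ such that $w(\xi,\xi')=w(\xi',\xi)$, $0\le\rho w\le1$, and $w(\cdot,\cdot,u,v)\in\Sigma(\beta,L)$ for all $u,v$.
\end{definition}

The null hypothesis is $w\in\mathcal E$, where $\mathcal E\subset\mathcal W$ is a family of functions $e(x,y)$ of the covariates alone. The family may depend on $N$.

\begin{assumption}[Null model]\label{ass:null}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Some $e_0\in\mathcal E\cap\Sigma(\beta,L/2)$ satisfies $e_0\ge1/L$ and $\rho e_0\le1-1/L$.
\item There is an estimator $\widehat e$ with values in $\mathcal E$, computed from the subnetwork on $n:=\lfloor N/5\rfloor$ agents, such that $\|\widehat e-w\|_\infty=O_p(\lambda^{-1/2})$ uniformly over $w\in\mathcal E$.
\end{enumerate}
\end{assumption}

No convergence of $\widehat e$ is required under the alternative. Section~\ref{sec:estimation} verifies the assumption for the dyadic logit.

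\begin{definition}[Distance from the null]
For a bounded kernel $\Delta$ and measurable $\phi,\psi:[0,1]\to[-1,1]$, let
\[
\Delta_{\phi\psi}(x,y)=\iint\Delta(x,y,u,v)\phi(u)\psi(v)\,du\,dv .
\]
Set $\|\Delta\|_\star=\sup_{\phi,\psi}\|\Delta_{\phi\psi}\|_{L^2}$, where $L^2$ refers to Lebesgue measure, and $\dist(w)=\inf_{e\in\mathcal E}\|w-e\|_\star$.
\end{definition}

The norm $\|\Delta\|_\star$ measures the largest error in the dyadic regression function that a contrast between latent groups can reveal. It vanishes only if $\Delta=0$ almost everywhere. It is the $L^2$ norm when there are no unobservables, and it is equivalent to the cut norm of \citet{frieze1999} when there are no covariates. If $\Delta$ depends on the unobservables through finitely many types, each of probability at least $\pi$, then
\begin{equation}\label{eq:types}
\pi^2\|\Delta\|_{L^2}\le\|\Delta\|_\star\le\|\Delta\|_{L^2}.
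\end{equation}
Without some such structure, separation in $L^2$ cannot be tested uniformly: averaging over independent random signs on a very fine grid in $(u,v)$ leaves the law of the network almost unchanged.

The minimax risk at distance $\epsilon$ is
\[
\mathcal R_N(\epsilon)=\inf_{\varphi}\Bigl\{\sup_{w\in\mathcal E}P_w(\varphi=1)+\sup_{w\in\mathcal W:\ \dist(w)\ge\epsilon}P_w(\varphi=0)\Bigr\},
\]
where the infimum is over all tests. Throughout, $c$ and $C$ are positive constants that depend only on $(\beta,d,L)$ and may vary between occurrences. Subscripts show further dependence. Constants indexed by an error probability $\delta$ may also depend on the bound in Assumption~\ref{ass:null}(ii).

\section{Conditional moments of the four-cycle}\label{sec:moments}

At level $\ell\ge0$, partition $[0,1]^d$ into $m_\ell=2^{\ell d}$ congruent cubes $\mathcal X_a$, called cells. Write $x\sim_\ell x'$ if $x$ and $x'$ share a cell, and set $\zeta_\ell=m_\ell^{-\beta/d}$. For a bounded kernel $\Delta$, not necessarily symmetric, define
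\[
M_\Delta(\xi,\xi')=\int\Delta(\xi,\cdot)\Delta(\xi',\cdot)\,d\nu,
\qquad
\nl{\Delta}{\ell}^4=m_\ell\,E\bigl[\one\{X_1\sim_\ell X_2\}M_\Delta(\Xi_1,\Xi_2)^2\bigr].
\]
If $\Delta=w-e$ and $R_{ij}=D_{ij}-\rho e(X_i,X_j)$, then
\[
\nl{\Delta}{\ell}^4=m_\ell\,\rho^{-4}E\bigl[\one\{X_1\sim_\ell X_2\}R_{13}R_{23}R_{14}R_{24}\bigr].
\]
Expanding the product expresses this moment as a weighted integral of the conditional homomorphism densities in \citet{ding2026}, taken over the subgraphs of a four-cycle.

Let $\Delta_a$ be the integral operator on $L^2(\nu)$ with kernel $\one\{x\in\mathcal X_a\}\Delta(\xi,\xi')$. Write $\|\cdot\|_{S_2}$ for the Hilbert--Schmidt norm and $\|\cdot\|_{S_4}$ for the Schatten norm of order four. Since $\Delta_a\Delta_a^*$ has kernel $M_\Delta$ restricted to cell $a$,
\begin{equation}\label{eq:schatten}
\nl{\Delta}{\ell}^4=m_\ell\sum_a\|\Delta_a\|_{S_4}^4,
\qquad\text{and hence}\qquad
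\sum_a\|\Delta_a\|_{\mathrm{op}}^2\le\nl{\Delta}{\ell}^2 .
\end{equation}
In particular, $\nl{\cdot}{\ell}$ is a norm, and $\nl{\Delta}{\ell}\le C\|\Delta\|_\infty$. The single restriction $\nl{w-e}{\ell}=0$ is therefore equivalent to correct specification. The next lemma makes this quantitative. Let $\Pi_\ell$ average a function of $(x,y)$ over each product of two level-$\ell$ cells.

\begin{lemma}[Approximation]\label{lem:approx}
Let $\Delta=w-e$ with $w\in\mathcal W$ and $e\in\mathcal E$, and let $|\phi|,|\psi|\le1$.
\begin{enumerate}[label=(\roman*)]
\item $\|\Pi_\ell\Delta_{\phi\psi}\|_{L^2}\ge c\|\Delta_{\phi\psi}\|_{L^2}-C\zeta_\ell$.
\item $\nl{\Delta}{\ell}\ge c\|\Delta\|_\star-C\zeta_\ell$.
\item For $0\le k\le\ell$, one can write $\Delta=A+B$ with $\nl{A}{\ell}\le C\nl{\Delta}{k}$ and $\|B\|_\infty\le C\zeta_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $r_0$ with $2^{r_0}>\lfloor\beta\rfloor$. For $\ell<r_0$ the claim holds by enlarging $C$. Otherwise, since $\Delta_{\phi\psi}\in\Sigma(\beta,2L)$, it is uniformly within $C\zeta_\ell$ of a function $q$ that is a polynomial of degree at most $\lfloor\beta\rfloor$ on each product of cells of level $\ell-r_0$. A univariate polynomial of this degree with zero average on $2^{r_0}$ disjoint intervals has a root inside each, so it vanishes. By taking tensor products, $\Pi_\ell$ is injective on the polynomials on each coarse product cell. Equivalence of norms in finite dimensions and rescaling give $\|\Pi_\ell q\|_{L^2}\ge c\|q\|_{L^2}$. The triangle inequality proves (i).

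(ii) Let $h_a(x,u)=\one\{x\in\mathcal X_a\}\phi(u)/f(x)$, so that $\|h_a\|_{L^2(\nu)}^2\le L/m_\ell$. By the Cauchy--Schwarz inequality in $v$,
\[
\|\Delta_a\|_{\mathrm{op}}^2\ge\frac{m_\ell}{L}\|\Delta_a^*h_a\|^2_{L^2(\nu)}
\ge\frac{m_\ell}{L^2}\int\Bigl\{\int_{\mathcal X_a}\Delta_{\phi\psi}(x,y)\,dx\Bigr\}^2dy .
\]
The sum of the right side over $a$ is at least $L^{-2}\|\Pi_\ell\Delta_{\phi\psi}\|_{L^2}^2$. Now apply \eqref{eq:schatten} and (i), and take the supremum over $\phi,\psi$.

(iii) For each $(u,\xi')$, project $x\mapsto\Delta((x,u),\xi')$ orthogonally in $L^2(dx)$ onto the polynomials of degree at most $\lfloor\beta\rfloor$ on each level-$k$ cell. Call the result $A$. The projection reproduces Taylor polynomials, and its kernel is bounded by $Cm_k$. Thus $\|\Delta-A\|_\infty\le C\zeta_k$. The function $M_A$ is obtained by applying the same projection to both covariate arguments of $M_\Delta$. For $x,x'$ in a level-$k$ cell $\mathcal X$, it follows that
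\[
M_A((x,u),(x',u'))^2\le Cm_k^2\iint_{\mathcal X^2}M_\Delta((z,u),(z',u'))^2\,dz\,dz' .
\]
Moreover, $P(X_1\sim_\ell X_2,\ X_1\in\mathcal X)\le C/(m_km_\ell)$. Integrating over $u,u'$, summing over $\mathcal X$, and using $f\ge1/L$ gives $\nl{A}{\ell}^4\le C\nl{\Delta}{k}^4$.
\end{proof}

\section{Specification tests}\label{sec:test}

\subsection{Test statistics}

Take five disjoint groups $I_0,I_1,J_1,I_2,J_2$ of $n$ agents each. Compute $\widehat e$ on $I_0$ and set
\[
R_{ij}=D_{ij}-\rho\,\widehat e(X_i,X_j),\qquad\Delta=w-\widehat e .
\]
The numbers of cells that correspond to the rates in \eqref{eq:rates} are $\bar m=\bar\epsilon_N^{-d/\beta}$ and $\tilde m=\tilde\epsilon_N^{-d/\beta}$. Both diverge, with $\bar m\le N^2$ and $\tilde m\le N^{3/2}$. Direct calculation gives
\begin{equation}\label{eq:balance}
\lambda\bar\epsilon_N^2\ge\bar m^{1/4},\ \text{ with equality if }\bar m<N^2\text{ or }\beta\ge d/8;
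\qquad
\lambda\tilde\epsilon_N^2=\max\{1,\tilde m/\sqrt N\}.
\end{equation}
Let $\bar\ell$ and $\tilde\ell$ be the largest levels with $m_\ell\le\bar m$ and $m_\ell\le\tilde m$, respectively.

\paragraph{The four-cycle test.}
Let $\mathcal P_\ell$ be the set of ordered pairs of distinct agents in $I_1$ who share a level-$\ell$ cell. Define
\begin{equation}\label{eq:T}
T_\ell=\sum_{(i,i')\in\mathcal P_\ell}\ \sum_{\substack{j,j'\in J_1\\ j\ne j'}}R_{ij}R_{i'j}R_{ij'}R_{i'j'},
\qquad
Q_\ell=\frac{m_\ell\,T_\ell}{n^2(n-1)^2\rho^4}.
\end{equation}
Given $\widehat e$, the statistic $Q_\ell$ is unbiased for $\nl{\Delta}{\ell}^4$. It can be computed in $O(N^3)$ operations. For a constant $K$, the test rejects if
\[
Q_\ell\ge\tau_\ell^4/8\quad\text{for some }0\le\ell\le\bar\ell,
\qquad\text{where }\tau_\ell=K\bar\epsilon_N(m_\ell/m_{\bar\ell})^{1/16}.
\]
The analysis uses three properties of these thresholds:
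\begin{equation}\label{eq:thresholds}
\tau_{\ell-1}\le2^{-d/16}\tau_\ell,\qquad
\sum_\ell\frac{\sqrt{m_\ell}}{\lambda^2\tau_\ell^4}\le\frac C{K^4},\qquad
\max_\ell\frac{m_\ell\zeta_\ell^4}{n^2\tau_\ell^4}\le\frac C{K^4}.
\end{equation}
The first is immediate. For the second, \eqref{eq:balance} bounds the $\ell$th term by $K^{-4}(m_\ell/m_{\bar\ell})^{1/4}$. The sequence in the third is geometric, so it suffices to check its endpoints. At $\ell=0$, use the second property and $\lambda\le N$. At $\ell=\bar\ell$, use $m_{\bar\ell}\le N^2$ and $\zeta_{\bar\ell}\le C\bar\epsilon_N$.

\paragraph{The search test.}
Work at level $\tilde\ell$, with $m=m_{\tilde\ell}$ and $\mu=n^2\rho/m^2$. Let $a_i$ be the cell of agent $i$. For a labelling $\sigma\in\{-1,1\}^N$ and $r=1,2$, define
\[
\widehat b^{(r)}_{ab}(\sigma)=\frac1\mu\sum_{i\in I_r}\sum_{j\in J_r}\one\{a_i=a,\ a_j=b\}\,\sigma_i\sigma_jR_{ij}.
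\]
Fix $t_0\in(0,1)$ and set $t=t_0/(\lambda\tilde\epsilon_N^2)$. By \eqref{eq:balance}, $t\le t_0$ and $tm\le\sqrt N$. Let $v_{ab}(\sigma)$ be $t\,\widehat b^{(1)}_{ab}(\sigma)$ clipped to $[-1,1]$, and put
\[
\omega_{ij}=\sigma_i\sigma_jv_{a_ia_j}(\sigma),\qquad
\Psi(\sigma)=\sum_{i\in I_2}\sum_{j\in J_2}\bigl\{\omega_{ij}R_{ij}-(L+1)\rho\,\omega_{ij}^2\bigr\}.
\]
The first subsample estimates how the effect of the labels varies with covariates, and the second evaluates that estimate. For a constant $K'$, the test rejects if $\max_\sigma\Psi(\sigma)>K'N$.

\subsection{Estimation of the null model}\label{sec:estimation}

Consider the dyadic logit $\rho e_\theta(x,y)=\Lambda\{\log\rho+z(x,y)'\theta\}$, where $\Lambda$ is the logistic function and $\theta$ lies in a compact convex set $\Theta$. Suppose that $z$ is symmetric and $\beta$-H\"older, and that $E[z(X_1,X_2)z(X_1,X_2)']$ is nonsingular. For large $L$, we have $\mathcal E\subset\mathcal W$ and Assumption~\ref{ass:null}(i) holds. With probability tending to one, the negative Hessian of the log-likelihood on $I_0$ has smallest eigenvalue of order $\rho n^2$, uniformly on $\Theta$. Under the null, the score at the true parameter is a sum of conditionally independent centered terms and has second moment $O(\rho n^2)$. Strong concavity gives $\|\widehat\theta-\theta\|=O_p\{(N\lambda)^{-1/2}\}$ uniformly in $\theta$, which implies Assumption~\ref{ass:null}(ii).

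\subsection{Estimation of the four-cycle moment}

The expectation of $Q_\ell$ given $\widehat e$ and the characteristics of the agents in $I_1$ is
\[
S_\ell(\Delta)=\frac{m_\ell}{n(n-1)}\sum_{(i,i')\in\mathcal P_\ell}M_\Delta(\Xi_i,\Xi_{i'})^2 .
\]

\begin{lemma}[Sampling error]\label{lem:noise}
Under Assumption~\ref{ass:design}, for every $w\in\mathcal W$, $\ell\ge0$, and $\alpha>0$,
\[
E\bigl[\,|Q_\ell-S_\ell(\Delta)|\ \big|\ \widehat e\,\bigr]\le\alpha\nl{\Delta}{\ell}^4+C_\alpha\sqrt{m_\ell}/\lambda^2 .
\]
\end{lemma}

\begin{proof}
Treat $\widehat e$ as fixed, and write $m=m_\ell$, $\eta=\nl{\Delta}{\ell}$, and $S=S_\ell(\Delta)$. Given $\Xi_{I_1}$, the vectors $W_j=(R_{ij}R_{i'j})_{(i,i')\in\mathcal P_\ell}$, $j\in J_1$, are i.i.d.\ with mean $\bar W=\rho^2(M_\Delta(\Xi_i,\Xi_{i'}))_{(i,i')}$. Also, $T_\ell=\sum_{j\ne j'}W_j'W_{j'}$. Let $\Omega=E[W_jW_j'\mid\Xi_{I_1}]$, which dominates the conditional covariance matrix. The Hoeffding decomposition gives
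\[
\Var\Bigl[\frac{T_\ell}{n(n-1)}\Bigm|\Xi_{I_1}\Bigr]\le\frac{4\bar W'\Omega\bar W}n+\frac{2\|\Omega\|_{S_2}^2}{n(n-1)} .
\]
With $G=m\|\Omega\|_{S_2}/\{n^2(n-1)\rho^4\}$, this yields $\Var[Q_\ell\mid\Xi_{I_1}]\le4SG+4G^2$. Since $ES=\eta^4$,
\begin{equation}\label{eq:QS}
E|Q_\ell-S|\le2\eta^2(EG)^{1/2}+2EG .
\end{equation}

Each entry of $\Omega$ is indexed by two pairs. I bound $E\|\Omega\|_{S_2}^2$ according to their overlap, using $|\Delta|\le L$ and $E[R_{ij}^2\mid\Xi_i,\Xi_j]\le C\rho$.

If the pairs contain the same two agents, the entry is at most $C\rho^2$. These entries contribute at most $C\rho^4n^2/m$.

If the pairs share one agent $i$, all three agents lie in one cell $a$. As a function of the other two agents, the entry is $\rho^3$ times the kernel of $\Delta_aV_i\Delta_a^*$. Here $V_i$ is multiplication by the bounded function $\xi\mapsto E[R_{ij}^2\mid\Xi_i,\Xi_j=\xi]/\rho$. Since $\|\Delta_aV_i\Delta_a^*\|_{S_2}^2\le C\|\Delta_a\|_{S_4}^4$ and $P(X_i\in\mathcal X_a)\le L/m$, these entries contribute at most $C\rho^6n^3\eta^4/m^2$.

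Disjoint pairs contribute at most $\rho^8n^4\iint F^2\,d\nu\,d\nu$, where
\[
F(\xi,\xi')=\sum_a\bigl\{E[\one\{X_1\in\mathcal X_a\}\Delta(\Xi_1,\xi)\Delta(\Xi_1,\xi')]\bigr\}^2 .
\]
We have $0\le F\le C/m$ and $\iint F\,d\nu\,d\nu=\sum_a\|\Delta_a^*\Delta_a\|_{S_2}^2=\eta^4/m$. This contribution is therefore at most $C\rho^8n^4\eta^4/m^2$.

Together these bounds give $EG^2\le C(m/\lambda^4+\eta^4/\lambda^2)$. Substitute $EG\le C(\sqrt m/\lambda^2+\eta^2/\lambda)$ in \eqref{eq:QS} and apply Young's inequality.
\end{proof}

\section{Asymptotics of the tests}\label{sec:asymptotics}

\subsection{Null distribution}

At a single level, the four-cycle statistic can be compared with normal critical values. This result needs no smoothness, and it allows the fitted model to include unobserved heterogeneity.

\begin{theorem}[Normal limit]\label{thm:clt}
Let Assumption~\ref{ass:design} hold, and let $p_{ij}=\rho w(\Xi_i,\Xi_j)$ for a symmetric measurable $w$ with $1/L\le w\le L$ and $\rho w\le1-1/L$. Let $m=m_\ell\to\infty$ with $m=o(\min\{\lambda^4,N^2\})$. Suppose that the fitted probabilities $\widehat p_{ij}$ use only covariates and links outside $I_1\times J_1$, and that
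\[
\max_{i\in I_1,\,j\in J_1}|\widehat p_{ij}-p_{ij}|=o_p(\rho\,m^{1/8}\lambda^{-1/2}).
\]
Define $T_\ell$ by \eqref{eq:T} with $R_{ij}=D_{ij}-\widehat p_{ij}$. Let $\widehat s^{\,2}$ be four times the same sum with $\widehat p_{ij}(1-\widehat p_{ij})$ in place of $R_{ij}$. Then $T_\ell/\widehat s\to_dN(0,1)$.
\end{theorem}

\begin{proof}
Let $\mathcal F$ be generated by all characteristics and the links outside $I_1\times J_1$. Define $s^2$ as $\widehat s^{\,2}$ with $p_{ij}$ in place of $\widehat p_{ij}$. The fitting error is $o_p(\rho)$, so $\widehat s/s\to_p1$. The count $|\mathcal P_\ell|$ has mean of order $n^2/m$ and variance at most $C(n^2/m+n^3/m^2)$. Hence $s^2\ge c\lambda^4/m$ with probability tending to one.

\medskip\noindent\textit{Step 1: The fitting error.}
Choose a deterministic $\eta=o(m^{1/8}\lambda^{-1/2})$ such that the maximal fitting error is at most $\rho\eta$ with probability tending to one. Work on this event, which belongs to $\mathcal F$. Write $R_{ij}=(D_{ij}-p_{ij})+(p_{ij}-\widehat p_{ij})$ and expand $T_\ell=\sum_FT^F$, where $F$ is the set of positions in the cycle that take the first summand. Then
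\[
E[(T^F)^2\mid\mathcal F]\le C\rho^{|F|}(\rho\eta)^{8-2|F|}N_F,
\]
where $N_F$ counts pairs of terms in \eqref{eq:T} that have the same set of dyads in the positions $F$. Counting free vertices shows that, for $|F|=0,1,2,3$, the expectation $EN_F$ is at most $Cn^4/m$ times
\[
n^4/m,\qquad n(1+n/m),\qquad n,\qquad 1,
\]
respectively. Put $y=\rho\eta^2=o(m^{1/4}/N)$. Relative to $\lambda^4/m$, the four bounds have orders $y^4n^4/m$, $y^3n(1+n/m)$, $y^2n$, and $y$. All of these tend to zero.

\medskip\noindent\textit{Step 2: Lyapunov's condition.}
Given $\mathcal F$, the term with $|F|=4$ is a sum over cells of independent centered variables, with total variance $s^2$. In the fourth moment for one cell, four cycles contribute only if every edge is covered at least twice. Their union then has $q\le8$ edges, $v_I\le q/2$ vertices in $I_1$, and $v_J\le q/2$ vertices in $J_1$. After summing over cells and taking expectations, each such pattern contributes at most $Cm^{1-v_I}N^{v_I+v_J}\rho^q$. Relative to $\lambda^8/m^2$, this has order
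\[
m^{3-v_I}\lambda^{q-8}N^{v_I+v_J-q}.
\]
The last expression is at most $1/m$ if $v_I=4$ and at most $1/\lambda$ if $v_I=3$. If $v_I=2$, then $q=2v_J$, and it equals $m/\lambda^4$, $m/(\lambda^2N)$, or $m/N^2$. Thus the conditional Lyapunov ratio tends to zero in probability, which proves the theorem.
\end{proof}

Any estimator satisfying Assumption~\ref{ass:null}(ii) is accurate enough under the null. In dense networks, a uniform error of $O_p(\sqrt{\log N/N})$ also suffices once $m/\log^4N\to\infty$. This is the accuracy that \citet{graham2017} obtains, under his conditions, for the logit with agent fixed effects. That model can be fitted separately within $I_1$ and within $J_1$.

\subsection{Power}

\begin{theorem}[Four-cycle test]\label{thm:cycle}
Let Assumptions~\ref{ass:design} and~\ref{ass:null} hold, and fix $\delta\in(0,1)$. If $K$ is large enough, then the following hold for all large $N$.
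\begin{enumerate}[label=(\roman*)]
\item The four-cycle test has size at most $\delta$.
\item For every $w\in\mathcal W$, its rejection probability given $\widehat e$ is at least $1-\delta$ whenever $\nl{\Delta}{\ell}\ge\tau_\ell$ for some $\ell\le\bar\ell$.
\item Its power is at least $1-\delta$ against every $w\in\mathcal W$ with $\dist(w)\ge CK\bar\epsilon_N$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1: Size.}
Under the null, $\|\Delta\|_\infty\le C_\delta\lambda^{-1/2}$ with probability at least $1-\delta/2$. On that event, Lemma~\ref{lem:noise} gives $E[|Q_\ell|\mid\widehat e\,]\le C_\delta\sqrt{m_\ell}/\lambda^2$. By Markov's inequality and \eqref{eq:thresholds}, the conditional rejection probability is at most $C_\delta/K^4$. This proves (i).

\medskip\noindent\textit{Step 2: Choice of level.}
Condition on $\widehat e$. Let $\ell$ be the \emph{smallest} level with $\eta:=\nl{\Delta}{\ell}\ge\tau_\ell$, and write $m=m_\ell$. Fix $\alpha\in(0,1/10)$ and an integer $r\ge1$. If $\ell\ge r$, apply Lemma~\ref{lem:approx}(iii) with $k=\ell-r$. Minimality of $\ell$ gives
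\[
\nl{A}{\ell}\le C\tau_{\ell-r}\le C2^{-rd/16}\eta .
\]
If $\ell<r$, take $A=0$ and $B=\Delta$. For a suitable $r=r(\alpha)$, both cases give
\[
\Delta=A+B,\qquad\nl{A}{\ell}\le\alpha\eta,\qquad b:=\|B\|_\infty\le C_\alpha\zeta_\ell .
\]
In particular, $\eta_B:=\nl{B}{\ell}$ lies between $0.9\eta$ and $1.1\eta$.

\medskip\noindent\textit{Step 3: Concentration of the bounded part.}
The quantity $S_\ell(B)$ is a U-statistic with mean $\eta_B^4$ and nonnegative kernel $h=m\one\{x\sim_\ell x'\}M_B(\xi,\xi')^2\le mb^4$. For $\xi$ in cell $a$, \eqref{eq:schatten} gives
\[
E\,h(\xi,\Xi_2)=m\|B_aB(\xi,\cdot)\|_{L^2(\nu)}^2\le mb^2\|B_a\|_{\mathrm{op}}^2\le\sqrt m\,b^2\eta_B^2 .
\]
The second moment of a nonnegative variable is at most its supremum times its mean. The variance formula for U-statistics therefore gives
\[
\frac{\Var[S_\ell(B)]}{\eta_B^8}\le C(z+z^2),\qquad z=\frac{\sqrt m\,b^2}{n\eta_B^2}.
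\]
The third property in \eqref{eq:thresholds} implies $z\le C_\alpha/K^2$. Hence, except with probability $C_\alpha/K^2$, we have $S_\ell(B)\ge\eta_B^4/2$ and so $S_\ell(B)^{1/2}\ge0.57\eta^2$.

\medskip\noindent\textit{Step 4: The remainder.}
Define $S'$ as $S_\ell(\Delta)$ with $M_\Delta-M_B$ in place of $M_\Delta$. We have $\Delta_a\Delta_a^*-B_aB_a^*=A_a\Delta_a^*+B_aA_a^*$. H\"older's inequality for Schatten norms, followed by the Cauchy--Schwarz inequality over cells, gives
\[
ES'\le\nl{A}{\ell}^2(\eta+\eta_B)^2\le5\alpha^2\eta^4 .
\]
Thus $(S')^{1/2}\le0.07\eta^2$ except with probability $C\alpha^2$. On the events of Steps 3 and 4, the triangle inequality gives $S_\ell(\Delta)\ge\eta^4/4$. By Lemma~\ref{lem:noise} and \eqref{eq:thresholds},
\[
P\{|Q_\ell-S_\ell(\Delta)|>\eta^4/8\}\le8\alpha+C_\alpha/K^4 .
\]
Choose $\alpha$ small and then $K$ large. With probability at least $1-\delta$, we obtain $Q_\ell\ge\eta^4/8\ge\tau_\ell^4/8$. This proves (ii).

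Finally, $\|\Delta\|_\star\ge\dist(w)$ because $\widehat e\in\mathcal E$. Part (iii) follows from (ii) and Lemma~\ref{lem:approx}(ii) at level $\bar\ell$.
\end{proof}

The smoothness need not be known if a logarithmic loss is acceptable. Use every level with $m_\ell\le N^2$, and take $\tau_\ell=K(\ell+1)^{1/2}m_\ell^{1/8}\lambda^{-1/2}$ with $K=\sqrt{\log\lambda}$. These thresholds satisfy \eqref{eq:thresholds} for every $\beta\ge d/8$. For each such $\beta$, the same proof shows that both error probabilities tend to zero at distance $C\bar\epsilon_N\log\lambda$.

The search test handles the alternatives that the four-cycle test may miss.

\begin{prop}[Search test]\label{prop:search}
Let Assumptions~\ref{ass:design} and~\ref{ass:null} hold, and fix $\delta\in(0,1)$ and $K\ge1$. There are constants $t_0,K',K''$ such that, for all large $N$ with $\tilde\epsilon_N<\bar\epsilon_N$, the search test has size at most $\delta$. Moreover, for every $w\in\mathcal W$, its rejection probability given $\widehat e$ is at least $1-\delta$ whenever
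\[
\nl{\Delta}{\bar\ell}\le K\bar\epsilon_N\qquad\text{and}\qquad\|\Delta\|_\star\ge K''\tilde\epsilon_N .
\]
\end{prop}

\begin{proof}
\textit{Step 1: Size.}
Under the null, condition on the covariates and the links outside $I_2\times J_2$. Let $p_{ij}=\rho w(X_i,X_j)$. Since $|\omega_{ij}|\le1$,
\[
E\exp\{\omega_{ij}(D_{ij}-p_{ij})\}\le\exp(L\rho\,\omega_{ij}^2),
\qquad
\rho\,\omega_{ij}\Delta(X_i,X_j)\le\rho\,\omega_{ij}^2+\rho\|\Delta\|_\infty^2 .
\]
With probability at least $1-\delta/2$, we have $n^2\rho\|\Delta\|_\infty^2\le C_\delta N$. On that event, $E\exp\{\Psi(\sigma)\}\le\exp(C_\delta N)$ for each $\sigma$. A union bound over the $2^N$ labellings proves the size claim with $K'=C_\delta+1$.

\medskip\noindent\textit{Step 2: A labelling that carries the signal.}
Now condition on $\widehat e$ under the stated alternative. Choose $\phi,\psi$ with $\|\Delta_{\phi\psi}\|_{L^2}\ge\|\Delta\|_\star/2$. Given the characteristics, draw signs independently of each other and of the links, with
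\[
E[\sigma_i\mid\Xi_i]=\frac{\phi(U_i)}{Lf(X_i)}\quad(i\in I_1\cup I_2),\qquad
E[\sigma_j\mid\Xi_j]=\frac{\psi(U_j)}{Lf(X_j)}\quad(j\in J_1\cup J_2).
\]
It suffices to show that $\Psi(\sigma)>K'N$ with high probability for this random labelling. The arrays $\widehat b^{(1)}$ and $\widehat b^{(2)}$ are independent. Their common mean $b_{ab}$ is $L^{-2}$ times the average of $\Delta_{\phi\psi}$ over $\mathcal X_a\times\mathcal X_b$. Let $\mathcal S=\mu\sum_{a,b}b_{ab}^2$. For large $K''$, Lemma~\ref{lem:approx}(i) gives
\begin{equation}\label{eq:signal}
t\mathcal S=t\,n^2\rho L^{-4}\|\Pi_{\tilde\ell}\Delta_{\phi\psi}\|_{L^2}^2\ge c\,t_0(K'')^2N .
\end{equation}

\medskip\noindent\textit{Step 3: Two variance bounds.}
Let $h_{ij}$ be a fixed function of $(\Xi_i,\sigma_i,\Xi_j,\sigma_j,D_{ij})$. Its sum over $I_r\times J_r$ has variance at most
\begin{equation}\label{eq:twosample}
n^2Eh_{ij}^2+n^3E\{E[h_{ij}\mid\Xi_i,\sigma_i]^2\}+n^3E\{E[h_{ij}\mid\Xi_j,\sigma_j]^2\}.
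\end{equation}
For any deterministic array $(y_{ab})$, this and $|\Delta|\le L$ give
\begin{equation}\label{eq:linear}
\Var\Bigl[\mu\sum_{a,b}y_{ab}\widehat b^{(r)}_{ab}\Bigr]\le C\lambda\mu\sum_{a,b}y_{ab}^2 .
\end{equation}

The sum of the individual variances obeys a sharper bound. Put $\eta=\nl{\Delta}{\tilde\ell}$. Since $\tilde m>\bar m$, we have $\tilde\ell\ge\bar\ell$ and $\bar m<N^2$. Lemma~\ref{lem:approx}(iii) gives $\eta\le CK\bar\epsilon_N$. By \eqref{eq:balance}, $\lambda\eta^2\le CK^2\bar m^{1/4}\le m$ for large $N$. Apply \eqref{eq:twosample} to $\mu\widehat b^{(r)}_{ab}$. By symmetry of $\Delta$, the projection of a summand on agent $i$ is
\[
\rho\,\sigma_i\one\{a_i=a\}(\Delta_b^*g_b)(\Xi_i),\qquad g_b(y,v)=\one\{y\in\mathcal X_b\}\frac{\psi(v)}{Lf(y)} .
\]
By \eqref{eq:schatten}, the second moments of these projections sum over $a,b$ to at most $C\rho^2\eta^2/m$. The same holds for the projections on agent $j$. Therefore
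\begin{equation}\label{eq:total}
\mu\sum_{a,b}\Var[\widehat b^{(r)}_{ab}]\le\frac C\mu\Bigl(n^2\rho+\frac{n^3\rho^2\eta^2}m\Bigr)\le Cm^2 .
\end{equation}

\medskip\noindent\textit{Step 4: Power.}
By \eqref{eq:total}, $t\le t_0$, and $tm\le\sqrt N$,
\[
\mathcal V:=t^2\mu\sum_{a,b}E[(\widehat b^{(1)}_{ab})^2]\le t_0\,t\mathcal S+CN .
\]
Decompose
\begin{align*}
\Psi(\sigma)-t\mathcal S={}&\mu\sum_{a,b}v_{ab}(\widehat b^{(2)}_{ab}-b_{ab})+t\mu\sum_{a,b}b_{ab}(\widehat b^{(1)}_{ab}-b_{ab})\\
&+\mu\sum_{a,b}b_{ab}(v_{ab}-t\widehat b^{(1)}_{ab})-(L+1)\rho\sum_{i\in I_2,\,j\in J_2}\omega_{ij}^2 .
\end{align*}
By \eqref{eq:linear}, each of the first two terms has expected absolute value at most $C\sqrt{\lambda\mathcal V}\le C(N+\mathcal V)$. Clipping a number $y$ changes it by at most $y^2$, and $|b_{ab}|\le C$. The third term thus has expected absolute value at most $C\mathcal V$. So does the fourth, because $|v_{ab}|\le t|\widehat b^{(1)}_{ab}|$. Markov's inequality gives
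\[
P\{\Psi(\sigma)<t\mathcal S/2\}\le C\{t_0+N/(t\mathcal S)\}.
\]
Choose $t_0$ small and then $K''$ large. By \eqref{eq:signal}, this probability is at most $\delta$ and $t\mathcal S/2>K'N$.
\end{proof}

\subsection{The minimax rate}\label{sec:minimax}

The lower bounds use two equally likely latent types. Whether agents of the same type attract or repel each other depends on their covariates.

Let $m^{1/d}$ be an even integer, and divide $[0,1]^d$ into $m$ congruent cells. Let $\mathcal A_1$ and $\mathcal A_2$ index the cells in the two halves of the cube. Fix a nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)^d$, and let $g_a$ be its copy on cell $a$, with the same height. For signs $s=(s_{ab})_{a\in\mathcal A_1,b\in\mathcal A_2}$, define
\begin{equation}\label{eq:alt}
w_s(x,y,u,v)=e_0(x,y)+\epsilon\sgn(2u-1)\sgn(2v-1)\sum_{a,b}s_{ab}\{g_a(x)g_b(y)+g_b(x)g_a(y)\}.
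\end{equation}
The bumps have disjoint supports. By Assumption~\ref{ass:null}(i), $w_s\in\mathcal W$ whenever $\epsilon\le c\,m^{-\beta/d}$. The choice $\phi(u)=\psi(u)=\sgn(2u-1)$ removes every function of the covariates alone, so $\dist(w_s)\ge c\,\epsilon$.

Let $P_0$ be the law under $e_0$, and let $P_1$ be the uniform mixture of the laws under $w_s$. Put $p_{ij}=\rho e_0(X_i,X_j)$. For a set of dyads $H$, define
\[
\chi_H=\prod_{ij\in H}\chi_{ij},\qquad\chi_{ij}=\frac{D_{ij}-p_{ij}}{\sqrt{p_{ij}(1-p_{ij})}} .
\]
These functions are orthonormal under $P_0$ given $X=(X_1,\dots,X_N)$. Write $\sigma_i=\sgn(2U_i-1)$, and again let $a_i$ be the cell of agent $i$. Given $(X,\sigma,s)$, the likelihood ratio is $\prod(1+\gamma_{ij}^{1/2}\sigma_i\sigma_js_{a_ia_j}\chi_{ij})$. The product is over dyads with $a_i\in\mathcal A_1$ and $a_j\in\mathcal A_2$. The numbers $\gamma_{ij}$ depend only on $X$ and satisfy $0\le\gamma_{ij}\le\gamma$, where
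\[
\gamma=L^2\rho\epsilon^2,\qquad\kappa:=N\gamma=L^2\lambda\epsilon^2 .
\]
Call $H$ \emph{admissible} if all its edges join the two halves, all its degrees are even, and every pair of cells is joined by an even number of its edges. Averaging over $\sigma$ and $s$ gives
\begin{equation}\label{eq:LR}
\frac{dP_1}{dP_0}=\sum_{H\text{ admissible}}\chi_H\prod_{ij\in H}\gamma_{ij}^{1/2},
\qquad
E_0\Bigl[\Bigl(\frac{dP_1}{dP_0}\Bigr)^2\Bigm|X\Bigr]\le Z:=\sum_{H\text{ admissible}}\gamma^{|H|}.
\end{equation}

\begin{theorem}[Minimax separation rate]\label{thm:minimax}
Let Assumptions~\ref{ass:design} and~\ref{ass:null} hold. For every $\delta\in(0,1)$ there are constants $c_\delta,C_\delta>0$ such that, for all large $N$,
\[
\mathcal R_N(C_\delta\epsilon_N)\le\delta
\qquad\text{and}\qquad
\mathcal R_N(c_\delta\epsilon_N)\ge1-\delta .
\]
\end{theorem}

\begin{proof}
\textit{Step 1: Upper bound.}
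If $\epsilon_N=\bar\epsilon_N$, use Theorem~\ref{thm:cycle} with $\delta/2$. Otherwise, reject when either test rejects, with each calibrated at $\delta/3$. The size is at most $2\delta/3$. Under the alternative, condition on $\widehat e$. If $\nl{\Delta}{\bar\ell}\ge K\bar\epsilon_N$, Theorem~\ref{thm:cycle}(ii) applies. If not, Proposition~\ref{prop:search} applies. In both cases the acceptance probability is at most $\delta/3$.

\medskip\noindent\textit{Step 2: Reduction of the lower bound.}
Let $m_*=\max\{\bar m,\tilde m\}=\epsilon_N^{-d/\beta}\le N^2$ and $M_0=2L/\delta$. In \eqref{eq:alt}, choose $m$ with $M_0m_*\le m\le4^dM_0m_*$. Set $\epsilon=\sqrt\iota\,\epsilon_N/L$, where $\iota\in(0,1)$ is a small constant. For small $\iota$, every $w_s$ belongs to $\mathcal W$ and has $\dist(w_s)\ge c\sqrt\iota\,\epsilon_N$. In the rest of the proof, constants may depend on $\delta$ but not on $\iota$.

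Given $X$, the total variation distance between $P_0$ and $P_1$ is at most $\frac12\sqrt{Z-1}$. It therefore suffices to prove that $Z\le1+C\iota$ on a set of covariate values of probability at least $1-\delta/2$.

If $\bar m=N^2$, two agents share a cell with probability at most $LN^2/m\le\delta/2$. When no two do, only the empty graph is admissible and $Z=1$. From now on suppose that $\bar m<N^2$. By \eqref{eq:balance},
\begin{equation}\label{eq:kappa}
\kappa\le\iota\min\bigl\{m^{1/4},\max\{1,m/\sqrt N\}\bigr\}.
\end{equation}

\medskip\noindent\textit{Step 3: The case $m\le\sqrt N$.}
Here $\kappa\le\iota$. Keeping only the requirement that degrees be even gives
\[
Z\le E_\sigma\prod_{i<j}(1+\gamma\sigma_i\sigma_j)\le E_\sigma\exp\Bigl\{\frac\gamma2\Bigl(\sum_i\sigma_i\Bigr)^2\Bigr\}\le(1-\kappa)^{-1/2}.
\]
The last inequality holds because the even moments of a sum of independent signs are at most those of a Gaussian variable with the same variance.

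\medskip\noindent\textit{Step 4: Cell counts when $m>\sqrt N$.}
Let $n_a$ be the number of agents in cell $a$. Put $n^*=\max_an_a$ and $V=\sum_an_a(n_a-1)$. By Markov's inequality and a Chernoff bound, with probability at least $1-\delta/2$,
\[
V\le CN^2/m,\qquad n^*\le C(N/m+\log N).
\]
Fix such covariates. If $V=0$ then $Z=1$, so assume $V>0$, in which case $n^*\le\sqrt{2V}$. By \eqref{eq:kappa}, $\kappa^2\le\iota^2\min\{\sqrt m,m^2/N\}$. Since $\sqrt N<m\le CN^2$, each of the following four quantities is at most $C\iota^2$:
\begin{equation}\label{eq:small}
\begin{aligned}
\gamma^2N\sqrt V&\le C\kappa^2/\sqrt m, &\qquad \gamma^2Vn^*&\le C\kappa^2\{N/m^2+(\log N)/m\},\\
\gamma^4V^{5/2}&\le C\kappa^4N/m^{5/2}, &\qquad \gamma^4N^2&=\kappa^4/N^2 .
\end{aligned}
\end{equation}

\medskip\noindent\textit{Step 5: Averaging over the cell signs.}
Let $\bar\sigma_a=\sum_{i:a_i=a}\sigma_i$. For $r=1,2$, set
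\[
N_r=\sum_{a\in\mathcal A_r}n_a,\qquad Y_r=\sum_{a\in\mathcal A_r}(\bar\sigma_a^2-n_a).
\]
Then $Y_1$ and $Y_2$ are independent, and $|Y_r|\le V$. Let $\vartheta=\operatorname{artanh}\gamma$, which is at most $2\gamma$ for large $N$. For $x=\pm1$, we have $1+\gamma x=(1-\gamma^2)^{1/2}\exp(\vartheta x)$. Hence
\[
Z=E_{\sigma,s}\prod(1+\gamma\sigma_i\sigma_js_{a_ia_j})
=(1-\gamma^2)^{N_1N_2/2}\,E_\sigma\prod_{a\in\mathcal A_1,\,b\in\mathcal A_2}\cosh(\vartheta\bar\sigma_a\bar\sigma_b).
\]
Now use $\cosh x\le\exp(x^2/2)$ and $\vartheta^2+\log(1-\gamma^2)\le C\gamma^4$. Because $\sum_{a,b}\bar\sigma_a^2\bar\sigma_b^2=(N_1+Y_1)(N_2+Y_2)$, the terms of order $\gamma^2N_1N_2$ cancel. This leaves
\begin{equation}\label{eq:quartic}
Z\le\exp(C\gamma^4N^2)\,E\exp\Bigl[\frac{\vartheta^2}2\{(N_1+Y_1)Y_2+N_2Y_1\}\Bigr].
\end{equation}

\medskip\noindent\textit{Step 6: Averaging over the latent types.}
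The variable $\bar\sigma_a^2-n_a$ vanishes if $n_a\le1$. Otherwise it is centered and subexponential with norm at most $Cn_a$, and $n_a^2\le2n_a(n_a-1)$. Independence across cells gives
\begin{equation}\label{eq:mgf}
E\exp(yY_r)\le\exp(Cy^2V)\qquad\text{for }|y|\,n^*\le c .
\end{equation}
Given $Y_1$, apply this to $Y_2$ with $y=\vartheta^2(N_1+Y_1)/2$. This is allowed for small $\iota$, because \eqref{eq:small} gives $|y|n^*\le C\gamma^2(N\sqrt V+Vn^*)\le C\iota^2$. Since $(N_1+Y_1)^2\le2N^2+2V|Y_1|$, inequality \eqref{eq:quartic} becomes
\[
Z\le\exp(C\iota^2)\,E\exp(y'|Y_1|),\qquad y'=C(\gamma^4V^2+\gamma^2N).
\]
By \eqref{eq:small}, $y'\sqrt V\le C\iota^2$. Take $y''=c/\sqrt{2V}$. Then \eqref{eq:mgf} gives $E\exp(y''|Y_1|)\le C$, and $y'\le y''$ for small $\iota$. By Jensen's inequality,
\[
E\exp(y'|Y_1|)\le C^{\,y'/y''}\le\exp(C\iota^2).
\]
Thus $Z\le\exp(C\iota^2)$, which completes the proof.
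\end{proof}

The lower bound uses only two equally likely types. By \eqref{eq:types}, $\epsilon_N$ is therefore also the minimax rate in the ordinary $L^2$ distance against block models with covariates in $\mathcal W$ whose type probabilities are at least a fixed $\pi\le1/2$.

\subsection{The limits of subgraph statistics}

\begin{definition}[Subgraph statistic]
A subgraph statistic of order $k$ has the form $T=\sum_{|H|\le k}c_H(X)\prod_{ij\in H}D_{ij}$, where the sum is over sets of dyads, the $c_H$ are arbitrary functions of all covariates, and $E_0T^2<\infty$. It is unconditional if the $c_H$ are constants.
\end{definition}

The class contains all linear combinations of kernel-weighted counts of subgraphs on $p$ vertices, induced or not, with $k=\binom p2$. Integrated squares of such combinations have order $p(p-1)$. This covers the statistic of \citet{ding2026} and its weighted averages over subgraphs, evaluated at the true null parameter, whenever they have finite variance.

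\begin{theorem}[Bound for subgraph statistics]\label{thm:subgraph}
Let Assumptions~\ref{ass:design} and~\ref{ass:null}(i) hold. There is $c>0$ such that the following hold for all large $N$, all $k\ge1$, and all $\delta\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item If $\beta\ge d/8$, there is a mixture $P_1$ of alternatives $w\in\mathcal W$ with $\dist(w)\ge c\,\delta k^{-2}\bar\epsilon_N$ such that every subgraph statistic of order $k$ satisfies
\begin{equation}\label{eq:snr}
|E_1T-E_0T|\le\delta\,(\Var_0T)^{1/2}.
\end{equation}
\item If $\beta\ge d/4$ and $e_0$ is constant, there is a mixture of alternatives $w\in\mathcal W$ with $\dist(w)\ge c\,\delta k^{-2}\lambda^{-2\beta/(4\beta+d)}$ such that \eqref{eq:snr} holds for every unconditional statistic of order $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1: The probability of admissibility.}
Use the alternatives \eqref{eq:alt}. Fix a graph $H$ with even degrees, $q\ge1$ edges, and $v$ nonisolated vertices, so that $v\le q$. Partition these vertices according to their cells. Suppose that the partition has $r$ blocks, of which $v_1$ are singletons. If $H$ is admissible, two singletons cannot be adjacent, because their cells would be joined by exactly one edge. Each singleton has degree at least two, so $v_1\le q/2$. It follows that
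\[
v-r\ge(v-v_1)/2\ge v/2-q/4 .
\]
A given partition has probability at most $(L/m)^{v-r}$, and there are at most $v^v$ partitions. Hence
\[
\pi_H:=P(H\text{ is admissible})\le(Lq)^q\,m^{q/4-v/2}.
\]
There are at most $N^vq^{2q}$ graphs $H$ with these values of $q$ and $v$.

\medskip\noindent\textit{Step 2: Conditional statistics.}
Expand $T-E_0T$ in the functions $\chi_H$ with $|H|\le k$. The covariates have the same law under $P_0$ and $P_1$. By \eqref{eq:LR} and the Cauchy--Schwarz inequality,
\[
(E_1T-E_0T)^2\le\Var_0T\sum_{1\le|H|\le k}\gamma^{|H|}\pi_H .
\]
If $m\le N^2$, the sum is at most
\[
\sum_{q=1}^k\sum_{v=1}^q(Lq^3\gamma m^{1/4})^q(N/\sqrt m)^v\le\sum_{q=1}^kq\,(Lk^3\kappa m^{-1/4})^q .
\]
Choose $m$ between $4^{-d}\bar m$ and $\bar m$, and set $\epsilon=c_1\delta k^{-2}\bar\epsilon_N$. By \eqref{eq:balance}, $Lk^3\kappa m^{-1/4}\le Cc_1^2\delta^2$. For small $c_1$, the alternatives lie in $\mathcal W$ and the sum is at most $\delta^2$. This proves (i).

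\medskip\noindent\textit{Step 3: Unconditional statistics.}
If $e_0$ and the $c_H$ are constant, so are the coefficients of $T$ in the basis $\chi_H$. Since $|E_1\chi_H|\le\gamma^{|H|/2}\pi_H$, the bound in Step 2 holds with $\pi_H^2$ in place of $\pi_H$. If $m\le N$, the resulting sum is at most
\[
\sum_{q=1}^k\sum_{v=1}^q(L^2q^4\gamma\sqrt m)^q(N/m)^v\le\sum_{q=1}^kq\,(L^2k^4\kappa m^{-1/2})^q .
\]
Let $m'=\lambda^{2d/(4\beta+d)}$, which is at most $N$ when $\beta\ge d/4$. Choose $m$ between $4^{-d}m'$ and $m'$, and set $\epsilon=c_1\delta k^{-2}(m')^{-\beta/d}$. Then $L^2k^4\kappa m^{-1/2}\le Cc_1^2\delta^2$, and (ii) follows as before.
\end{proof}

For tests that rely on a normal approximation, the bound on means becomes a bound on power.

\begin{corollary}\label{cor:power}
Let the conditions of Theorem~\ref{thm:subgraph}(i) hold. Let $T^{(N)}$ be subgraph statistics of a fixed order whose moments under $P_0$ all converge to those of $N(0,1)$. For any $\epsilon'_N=o(\bar\epsilon_N)$, the test that compares $T^{(N)}$ with a level-$\alpha$ normal critical value has worst-case power at most $\alpha+o(1)$ over $\{w\in\mathcal W:\dist(w)\ge\epsilon'_N\}$.
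\end{corollary}

\begin{proof}
Choose $k_N\to\infty$ and $\delta_N\to0$ so slowly that $c\,\delta_Nk_N^{-2}\bar\epsilon_N\ge\epsilon_N'$. Each fixed power of $T^{(N)}$ eventually has order at most $k_N$ and bounded null variance. By \eqref{eq:snr}, all moments of $T^{(N)}$ under $P_1$ converge to the normal moments. Thus $T^{(N)}\to_dN(0,1)$ under $P_1$, and the average power over the mixture tends to $\alpha$.
\end{proof}

In dense networks with $\beta>5d/8$, the rate $\epsilon_N$ is smaller than $\bar\epsilon_N$ by a power of $N$. At distances strictly between these orders, the minimax risk tends to zero, while the tests in Corollary~\ref{cor:power} have trivial worst-case power.

\section{Conclusion}\label{sec:conclusion}

For null models in which links are independent given covariates, the smallest uniformly detectable departure among CID models that are H\"older in the covariates has order $\epsilon_N$. A four-cycle with one matched pair of agents attains the rate $\bar\epsilon_N$. For $\beta\ge d/8$, no subgraph statistic of bounded order has a useful worst-case signal-to-noise ratio below that rate. In dense networks the two rates agree exactly when $\beta\le5d/8$.

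The results concern rates, and the sample splitting used here sacrifices constants. The search test examines exponentially many labellings. Theorem~\ref{thm:subgraph} suggests, but does not prove, that no polynomial-time test closes the gap between $\bar\epsilon_N$ and $\epsilon_N$. For null models with fixed effects, Theorem~\ref{thm:clt} supplies critical values, while the minimax rate is not determined here.

\end{document}
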